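# Universal Discrete Denoising Whenever One Error Can Be Corrected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A picture is known only through several noisy copies, and the channels that produced them are unknown. When can it be restored as well as if they were known? Existing answers rest on rank conditions. We give an operational one. It suffices that an observer who knows the channels could identify each colour with probability $1-\delta_0$ even when one copy is tampered with, where $\delta_0>0$ is an absolute constant. Under this condition, one algorithm attains the clairvoyant error rate on every individual picture, at a rate of convergence that is optimal up to a logarithm.

The reason is a stability theorem for mixtures of product distributions. Under the same condition, the joint law of colour and output is a Lipschitz function of the law of the output alone, in total variation. The Lipschitz constant does not depend on the number of colours, the number of copies, the alphabets or the colour frequencies. The theorem reaches channel capacity, far beyond Kruskal's condition, and with an explicit additive term it holds for all channels. Detecting one error, instead of correcting it, is not sufficient.

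## I. Introduction

Suppose that an archive holds $K$ copies of a picture whose original is lost. The original is a string $x^n$ over an alphabet $\mathcal X$ of $L$ colours, and the $j$-th copy came out of an unknown memoryless channel $W_j$. Nötzel and Winter [1] studied the case where $K\ge3$ and every $W_j$ is an invertible matrix. They showed that, up to renaming the colours, the original can then be restored asymptotically as well as by a clairvoyant observer who is told the channels.

Invertibility asks a lot of a single copy. If the colours are image patches or the words of an unknown code, then $L$ is huge, while a copy may reveal only one noisy bit per symbol. One would like a condition on what the copies reveal together. Ordinary decodability is the obvious candidate, but it fails.

**Example 1.** (a) Let $K=1$ and $L=2$, and suppose that the copy is a string of fair bits. It may be a noiseless copy of a random picture. It may also come from a constant picture whose colour is mapped to a fair bit, the unused colour being mapped to a third symbol. The clairvoyant observer makes no error in either case. By the triangle inequality, any denoiser errs on an expected fraction at least $1/4-o(1)$ of the pixels in one of the two cases.

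(b) Let $K=2$, and suppose that two copies of a random binary picture disagree on a small fraction $\beta$ of the pixels. The first may be clean and the second the output of a binary symmetric channel, or the other way round. Again the clairvoyant error is zero, while any denoiser has error at least $\beta/2-o(1)$ in one of the two cases.

In (a) the colours have disjoint decoding sets. In (b) they have the decoding sets $\{00\}$ and $\{11\}$, which are at Hamming distance two, so one error is detected. We show that at distance three, where one error is corrected, the obstruction disappears. This gives a coding-theoretic explanation of the three copies in [1].

The model is as follows. The picture $x^n$ is an arbitrary fixed string. Channel $W_j$ has a finite output alphabet $\mathcal Y_j$, and the denoiser sees a matrix $\mathbf y=(y_{ij})$ with law

$$\mathbb P(\mathbf y|x^n)=\prod_{i=1}^n\prod_{j=1}^K w_j(y_{ij}|x_i).\tag{1}$$

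It knows the alphabets and nothing else. After reviewing earlier work and fixing definitions, we state the results in Section IV, illustrate them in Section V and prove them in Section VI.

## II. Related work

Universal denoising for a known channel goes back to the DUDE [2], and channel uncertainty was studied in [3]. Frey, Manton and Zhu [4] recently showed, for i.i.d. signals and countable families of models, that the Bayes envelope is attainable when the law of the output determines the joint law of signal and output. Our subject is which channels have this property, and how stably.

The answer in [1] rests on dependent component analysis [5], a relative of Kruskal's theorem [6]. That theorem also underlies the identifiability theory of latent class models [7] and has been generalized in [8]. Quantitative versions include [9], [10] and, for crowdsourcing, [11]. Their bounds depend on the number of components, on the smallest weight, and on singular values or separation parameters. We know of no earlier Lipschitz bound for general product mixtures that is free of all these.

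Misra and Weissman [12] introduced decoding without knowledge of code or channel and treated random codes. For Gaussian mixtures, learnability and stability under a minimum distance condition are studied in [13], [14], [15]. Closest in spirit is the work of Romanov, Bendory and Ordentlich [16]. They proved that a random spherical constellation is as easy to learn without labels as with them precisely below capacity, and suggested that decoding error is the parameter governing learnability. We prove a statement of this kind for arbitrary discrete product distributions. Wentworth and Lorell [17] showed that a latent variable recoverable from each of two observations is approximately determined by any variable that makes them independent. Their bound contains the decoding error, which ours eliminates.

Several tools are borrowed. The estimator is a penalized version of the one of Yatracos [18]. The proof of Lemma 11 uses a variant of Riesz products, and that of Lemma 13 adapts the stopping argument of Hoffmann-Jørgensen [19]. The lower bound follows Assouad's method.

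## III. Definitions

### A. Notation

Put $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_K$ and $M=\sum_j|\mathcal Y_j|$. For a real function $f$ on $\mathcal Y$, write $f(A)=\sum_{y\in A}f(y)$ and $\|f\|=|f|(\mathcal Y)$. A *product function* has the form $\prod_jf_j(y_j)$ with all $f_j\ge0$.

Distances in $\mathcal Y$ are Hamming distances. The distance between two sets is the least distance between their elements, and is infinite if one set is empty. By $N(A)$ we denote the set of points within distance one of $A$.

A *system* $S=(p,\mathbf W)$ consists of a distribution $p$ on $\mathcal X$ and channels $\mathbf W=(W_1,\dots,W_K)$. We write

$$P_x=\bigotimes_jw_j(\cdot|x),\qquad \mu_x=p(x)P_x,\qquad q=\sum_x\mu_x ,$$

and use primes for a second system. The distance between systems is

$$D(S,S')=\min_\tau\sum_x\|\mu_x-\mu'_{\tau(x)}\|,$$

where $\tau$ ranges over the permutations of $\mathcal X$. It satisfies the triangle inequality, and $\|q-q'\|\le D(S,S')$.

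As in [1], the names of the colours are ignored, so we measure distortion by

$$d(\hat x^n,x^n)=\min_\tau\tfrac1n\,|\{i:\hat x_i\ne\tau(x_i)\}|.$$

The benchmark is the minimal clairvoyant ambiguous distortion of [1], which here equals

$$d_{\rm MCA}(S)=1-\sum_y\max_x\mu_x(y).$$

It is the error probability of an *MCA decoder*, which maps $y$ to a colour maximizing $\mu_x(y)$.

### B. Definition of the defect

Throughout, $\delta_0=10^{-8}$. We have not tried to optimize any constant.

**Definition 2.** A *detecting family* is a family $(T_x)_{x\in\mathcal X}$ of subsets of $\mathcal Y$ at pairwise distance at least two. It *protects* the colour $x$ if $P_x(T_x^c)\le\delta_0$ and $T_x$ is at distance at least three from every other set of the family. The *defect* of a system is

$$\kappa(S)=\min_T\sum_{x\text{ not protected by }T}\mu_x(T_x^c),$$

where $T$ ranges over detecting families. The channels $\mathbf W$ are *error-correcting* if some family protects all colours.

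Thus $\mathbf W$ is error-correcting if and only if some decoder has the following property. For each colour, with probability at least $1-\delta_0$, it answers correctly however one copy is altered after the noise has acted.

In that case $\kappa(p,\mathbf W)=0$ for every $p$. More generally, $\kappa$ is at most the total frequency of any set of colours whose removal leaves error-correcting channels. It is also at most the average error probability of any detecting family.

## IV. Main results

### A. The denoising algorithm

**Theorem 3.** There is an absolute constant $C$ with the following property. Let the alphabets, the number $K$, the channels $\mathbf W$, the length $n\ge2$ and the picture $x^n$ be arbitrary. Let $p$ be the type of $x^n$ and $S=(p,\mathbf W)$. With probability at least $1-1/n$, the output of Algorithm 1 satisfies

$$d(\hat x^n,x^n)\le d_{\rm MCA}(S)+C\kappa(S)+C\sqrt{\frac{LM\ln n}{n}}.\tag{2}$$

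In particular, for error-correcting channels it attains the clairvoyant distortion, uniformly in the picture and in the channels.

The algorithm uses a finite set of candidates, chosen before seeing the data. Cut $[0,1]$ into $n(L+M)$ intervals of equal length. Since a system is described by $L(M+1)$ probabilities, this sorts the systems into cells. From each nonempty cell choose a system whose defect is within $1/n$ of the infimum over the cell. Let $\mathcal S$ be the set of chosen systems.

Let $\mathcal A$ consist of the sets $\{y:q'(y)>q''(y)\}$ for $S',S''\in\mathcal S$, and put $\|f\|_{\mathcal A}=2\max_{A\in\mathcal A}|f(A)|$.

**Algorithm 1.**

1. Read the rows $\mathbf y_i=(y_{i1},\dots,y_{iK})$ and compute their empirical distribution $\hat q$.
2. Choose $S^*\in\mathcal S$ to minimize $\|q^*-\hat q\|_{\mathcal A}+\kappa(S^*)$.
3. Apply an MCA decoder of $S^*$ to each row.
4. Output the resulting string $\hat x^n$.

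**Remark 4.** The model (1) need only hold approximately. Let the rows be independent with arbitrary laws $V_i$, and put $\lambda_x=\frac1n\sum_{i:x_i=x}V_i$. Then (2) holds for any fixed system $S$ if $C\zeta$ is added on the right, where $\zeta=\sum_x\|\lambda_x-\mu_x\|$. We prove this version.

The algorithm works because of the following theorem, which is our central result.

**Theorem 5.** Any two systems on the same alphabets satisfy

$$D(S,S')\le 2000\,\|q-q'\|+18000\,\big(\kappa(S)+\kappa(S')\big).$$

In particular, if both have error-correcting channels, then

$$\|q-q'\|\le D(S,S')\le2000\,\|q-q'\|.$$

No lower bound on frequencies or transition probabilities is assumed. The failure probability $\delta_0$ does not appear as an additive error: the decoding sets may fail with a fixed probability, yet the system is determined exactly. Both defects are needed, since a system with an unused colour can split another colour in two without changing $q$.

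### B. Optimality

In Example 1(b) the defect is at most $\beta$, and the excess distortion is at least $\beta/2-o(1)$. Hence the term $C\kappa$ in (2) has the right order, and distance three in Definition 2 cannot be replaced by two for any $\delta_0>0$. The last term of (2) is optimal up to the logarithm.

**Theorem 6.** There are absolute constants $c,C'>0$ such that the following holds for all even $L$, all integers $m\ge C'\ln L$ and all $n\ge Lm$. There are output alphabets with $2m\le M\le3m$ on which every denoiser has

$$\mathbb E\,d(\hat x^n,x^n)\ge d_{\rm MCA}(S)+c\sqrt{LM/n}$$

for some picture and some error-correcting channels.

## V. Examples

When no single copy can be decisive, the tampering condition follows from ordinary decodability. The next lemma is proved in the appendix.

**Lemma 7.** Suppose that $w_j(v|x)\le\Lambda w_j(v|z)$ for all $j,v,x,z$. If some decoder has error probability at most $\delta_0/(1+\Lambda^2)$ for every colour, then $\mathbf W$ is error-correcting.

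**Example 8.** Let the colours be the $L=2^{KR}$ words of a binary code of length $K$. Let copy $j$ show the $j$-th bit through a binary symmetric channel with crossover probability $\alpha\in(0,1/2)$. By Lemma 7, every sufficiently reliable code gives error-correcting channels. For large $K$, such codes exist at every rate below the capacity $1-h(\alpha)$.

A receiver who knows neither code nor channel therefore comes within $\varepsilon$ of the optimal decoder after $O(LK\varepsilon^{-2}\ln(LK/\varepsilon))$ received words, whatever messages are sent.

Here each $W_j$ has rank at most two. Kruskal's condition, applied to three groups of copies, requires two groups of rank greater than $L/2$. It thus forces $L<2^{K/2+1}$, and fails for large $K$ at all rates above $1/2$.

Capacity is the true limit. For $1-h(\alpha)<R<1$, take two independent random codebooks with uniform $p$. Both output distributions approach the uniform one by soft covering [20], so $\|q-q'\|\to0$. By a union bound, almost all words of one code are at distance linear in $K$ from the whole other code, so $D(S,S')\to2$.

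**Example 9.** Cut a single noisy picture into patches of $K$ pixels, with noise independent from pixel to pixel. The pixels of a patch are then $K$ copies of the clean patch in the sense of (1). If the clean patches come from an unknown dictionary that is error-correcting for this noise, Theorem 3 sorts the patches asymptotically as well as an observer who knows the dictionary and the noise.

## VI. Proofs

*Proof of Theorem 3 and Remark 4.* Under (1) we have $\zeta=0$, so it suffices to prove Remark 4. We may assume $LM\le n$, since otherwise the bound is trivial. As $|\mathcal S|\le(n(L+M))^{L(M+1)}$,

$$u:=\sqrt{\frac{\ln(3n|\mathcal S|^2)}{2n}}=O\Big(\sqrt{\frac{LM\ln n}{n}}\Big).$$

For each $S'\in\mathcal S$, fix its MCA decoder $g$ and a permutation $\tau$ attaining $D(S,S')$. The expected fraction of pixels with $g(\mathbf y_i)\ne\tau(x_i)$ is

$$1-\sum_y\lambda_{\tau^{-1}g(y)}(y)\le d_{\rm MCA}(S')+D(S,S')+\zeta\le d_{\rm MCA}(S)+2D(S,S')+\zeta .\tag{3}$$

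By Hoeffding's inequality, with probability at least $1-1/n$ none of these fractions exceeds its mean by more than $u$, and also $\|\hat q-\sum_x\lambda_x\|_{\mathcal A}\le2u$. Assume this event.

Let $S^0\in\mathcal S$ be the system chosen from the cell of $S$. Then

$$\|q-q^0\|\le D(S,S^0)\le\|p-p^0\|+\max_x\sum_j\|w_j(\cdot|x)-w_j^0(\cdot|x)\|\le\tfrac1n,$$

and $\kappa(S^0)\le\kappa(S)+1/n$. Hence $\|q^0-\hat q\|_{\mathcal A}\le v:=1/n+\zeta+2u$.

The definition of $\mathcal A$ gives $\|q^*-q^0\|=\|q^*-q^0\|_{\mathcal A}$, so step 2 of the algorithm yields

$$\|q^*-q^0\|+\kappa(S^*)\le2v+\kappa(S^0).$$

By Theorem 5, $D(S^0,S^*)\le36000\,(v+\kappa(S^0))$. The triangle inequality and (3), with $S'=S^*$, finish the proof. ∎

*Proof of Theorem 5.* We treat nearly equal components with Lemma 10 below, and all others with Lemma 12. Put $\gamma=4\cdot10^{-4}$, and fix detecting families $T,T'$ attaining $\kappa=\kappa(S)$ and $\kappa'=\kappa(S')$.

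Call a pair $(x,a)$, consisting of a colour of $S$ and a colour of $S'$, *close* if

- $p(x),p'(a)>0$, and at least one of $x,a$ is protected;
- $P_x(T_x^c)\le\delta_0$ and $P'_a((T'_a)^c)\le\delta_0$;
- $\|\mu_x-\mu'_a\|\le\gamma\max\{p(x),p'(a)\}$.

Choose a maximal matching $\mathcal M$ of close pairs. Let $U$ and $U'$ be the sets of unmatched colours of $S$ and $S'$. Put

$$\Gamma=\sum_{x\in U}\mu_x-\sum_{a\in U'}\mu'_a,\qquad e=\sum_{x\in U}\mu_x(T_x^c)+\sum_{a\in U'}\mu'_a((T'_a)^c).$$

For $m=(x,a)\in\mathcal M$, put $\Delta_m=\mu_x-\mu'_a$ and $N_m=N(T_x\cap T'_a)$. Then $q-q'=\sum_m\Delta_m+\Gamma$.

The sets $N_m$ are disjoint, because each pair contains a protected colour. Their union $\Omega$ misses $T_x$ for $x\in U$ and $T'_a$ for $a\in U'$, because the families are detecting. Hence $|\Gamma|(\Omega)\le e$. Lemma 10 gives $|\Delta_m|(N_m^c)\le\frac25\|\Delta_m\|$.

Sum $q-q'$ against the function that equals $\operatorname{sgn}\Delta_m$ on each $N_m$ and $\operatorname{sgn}\Gamma$ outside $\Omega$. This gives

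$$\|q-q'\|\ge\tfrac15\sum_m\|\Delta_m\|+\|\Gamma\|-2e.\tag{4}$$

By Lemma 12 there is a bijection $\sigma:U\to U'$ with

$$R:=\sum_{x\in U}\|\mu_x-\mu'_{\sigma(x)}\|\le1300\,(\|\Gamma\|+e).\tag{5}$$

It remains to bound $e$. Unprotected colours contribute at most $\kappa+\kappa'$. Let $x\in U$ be protected with $p(x)>0$, and let $a=\sigma(x)$. There are two cases.

- If $\|\mu_x-\mu'_a\|>\gamma p(x)$, then $\mu_x(T_x^c)\le(\delta_0/\gamma)\|\mu_x-\mu'_a\|$.
- Otherwise $p'(a)\ge(1-\gamma)p(x)$. By maximality of $\mathcal M$ the pair is not close, so $P'_a((T'_a)^c)>\delta_0$. Then $a$ is unprotected and $\mu_x(T_x^c)\le2\mu'_a((T'_a)^c)$.

The same argument applies to the protected colours in $U'$. Therefore

$$e\le3(\kappa+\kappa')+2(\delta_0/\gamma)R.$$

Combining this with (4) and (5), we obtain

$$\|q-q'\|+9(\kappa+\kappa')\ge\tfrac15\sum_m\|\Delta_m\|+\Big(\frac1{1300}-\frac{6\delta_0}{\gamma}\Big)R .$$

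The last coefficient exceeds $1/2000$, and $D(S,S')\le\sum_m\|\Delta_m\|+R$. ∎

We turn to the lemmas. The first says that the difference of two nearby product measures, however small it is, lies mostly within one step of any set that carries both.

**Lemma 10.** Let $P,P'$ be product distributions and $p,p'>0$, and put $\Delta=pP-p'P'$. Suppose that $\|\Delta\|\le\gamma\max\{p,p'\}$, that $P(T^c)\le\delta_0$ and that $P'((T')^c)\le\delta_0$. Then $B=N(T\cap T')^c$ satisfies $|\Delta|(B)\le\frac25\|\Delta\|$.

*Proof.* Assume $p\le p'$, and put $s=\|P-P'\|$, $A=T\cap T'$ and $\eta=10^{-3}$. We have

$$\|\Delta\|\ge p'-p,\qquad\|\Delta\|\ge\sum_y(p'P'(y)-pP(y))_+\ge p's/2.\tag{6}$$

In particular, $s\le2\gamma$.

For $t\in[0,1]$ let $Q_t=\bigotimes_j((1-t)P_j+tP'_j)$, where $P_j$ and $P'_j$ are the marginals. This is a mixture of distributions that use $P'$ on some coordinates and $P$ on the rest. By marginalization, each of those is within $s$ of both $P$ and $P'$. Hence

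$$Q_t(A^c)\le2\delta_0+s\le\eta .$$

Let $f=\mathbf 1_B\operatorname{sgn}(P'-P)$. For fixed $t$, let $f_j(v)$ be the $Q_t$-expectation of $f$ when coordinate $j$ is overwritten with $v$. Then

$$\frac{d}{dt}\mathbb E_{Q_t}f=\sum_j(\mathbb E_{P'}f_j-\mathbb E_Pf_j).\tag{7}$$

Overwriting one coordinate of a point of $A$ never gives a point of $B$, so $|f_j|\le\eta$. Under $Q_t$, the centred functions $f_j$ are the projections of $f$ onto mutually orthogonal subspaces. Therefore

$$\sum_j\operatorname{Var}_{Q_t}f_j\le Q_t(B)\le\eta .$$

For $t\le1/2$, the $j$-th marginal of $Q_t$ dominates $P_j/2$, so $\sum_j\operatorname{Var}_Pf_j\le2\eta$. Lemma 11 applies to $g_j=(f_j-\mathbb E_Pf_j)/(2\sqrt\eta)$ and bounds (7) by $2\pi\sqrt\eta\,s$. For $t\ge1/2$, exchange the roles of $P$ and $P'$.

Integration over $t$ gives $|P-P'|(B)\le2\pi\sqrt\eta\,s$. Using (6),

$$|\Delta|(B)\le p\,|P-P'|(B)+(p'-p)P'(B)\le(4\pi\sqrt\eta+\eta)\|\Delta\|\le\tfrac25\|\Delta\|.\qquad∎$$

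**Lemma 11.** Let $P,P'$ be product distributions with $s=\|P-P'\|<1/2$. Let $g_j:\mathcal Y_j\to[-1,1]$ satisfy $\mathbb E_Pg_j=0$ and $\sum_j\mathbb E_Pg_j^2\le1/2$. Then $\sum_j|\mathbb E_{P'}g_j|\le\pi s$.

*Proof.* Changing signs, assume $\mathbb E_{P'}g_j\ge0$. The function $\phi_j=\sqrt{1-g_j^2}+\mathrm ig_j$ has modulus one. Its $P$-expectation is real and at least $1-\mathbb E_Pg_j^2$. Thus $\mathbb E_P\prod_{j\le k}\phi_j$ is real and at least $1/2$ for every $k$.

Put $z_j=\mathbb E_{P'}\phi_j$. The product $z_1\cdots z_k$ is within $s$ of that real number. It is therefore nonzero, and its principal argument is at most $\arcsin(2s)<\pi/2$ in absolute value.

Each $z_j$ has an argument $\alpha_j\in[0,\pi/2]$. By induction on $k$, the sum $\alpha_1+\dots+\alpha_k$ is less than $\pi$, so it is the principal argument of $z_1\cdots z_k$ and is at most $\arcsin(2s)\le\pi s$. Finally, $|z_j|\le1$ gives $\mathbb E_{P'}g_j=\operatorname{Im}z_j\le\alpha_j$. ∎

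The next lemma uses only error detection and does not require normalized measures.

**Lemma 12.** Let $(\mu_x)_{x\in U}$ and $(\mu'_a)_{a\in U'}$ be nonnegative multiples of product distributions, with $|U|=|U'|$ and with sums $q$ and $q'$. Let $T,T'$ be detecting families indexed by $U,U'$, and put

$$\mathcal E=\|q-q'\|+\sum_x\mu_x(T_x^c)+\sum_a\mu'_a((T'_a)^c).$$

Then some bijection $\sigma:U\to U'$ satisfies $\sum_x\|\mu_x-\mu'_{\sigma(x)}\|\le1300\,\mathcal E$.

*Proof.* Define the functions

$$r=\sum_x\mu_x\mathbf 1_{T_x^c},\qquad r'=\sum_a\mu'_a\mathbf 1_{(T'_a)^c},\qquad E=|q-q'|+r+r',$$

so that $E(\mathcal Y)=\mathcal E$. Define the disjoint sets

$$G_{xa}=\{y\in T_x\cap T'_a:\ 5E(y)<\min(\mu_x(y),\mu'_a(y))\},$$

and let $G_x=\bigcup_aG_{xa}$.

We claim that $\sum_x\mu_x\mathbf 1_{G_x^c}\le6E$ pointwise. At a point of some $G_x$, the left side equals $r$. At any other point it equals $q$. If such a point lies in no $T_x$, or in no $T'_a$, then $q\le E$. If it lies in $T_x\cap T'_a$, then $q\le\min(\mu_x,\mu'_a)+E\le6E$. This proves the claim, and so

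$$\sum_x\mu_x(G_x^c)\le6\mathcal E .$$

On $G_{xa}$ we have

$$|\mu_x-\mu'_a|\le E<\tfrac15\min(\mu_x,\mu'_a),\qquad\mu'_b\le E<\tfrac15\mu_x\quad(b\ne a).\tag{8}$$

Fix $x$ with $\mu_x\ne0$, and let $P_x$ be its normalization. The support of $\mu_x$ is a product set containing $G_x$, and on it the ratios $F_a=\mu'_a/\mu_x$ are product functions. By (8), Lemma 13 below applies to the sets $(G_{xa})_a$ whenever $P_x(G_x^c)\le1/48$. It yields an index $a(x)$ with

$$\mu_x(G_{x,a(x)}^c)\le48\,\mu_x(G_x^c).$$

If $P_x(G_x^c)>1/48$ or $\mu_x=0$, any index has this property. Summing over $x$, and arguing symmetrically to obtain indices $x(a)$, we get

$$\sum_x\mu_x(G_{x,a(x)}^c)\le288\,\mathcal E,\qquad\sum_a\mu'_a(G_{x(a),a}^c)\le288\,\mathcal E.\tag{9}$$

Call $(x,a)$ *mutual* if $a=a(x)$ and $x=x(a)$. The mutual pairs form a matching, which we extend arbitrarily to a bijection $\sigma$. For a mutual pair, (8) gives

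$$\|\mu_x-\mu'_a\|\le E(G_{xa})+\mu_x(G_{xa}^c)+\mu'_a(G_{xa}^c).$$

If $x$ is in no mutual pair and $a=a(x)$, then

$$\|\mu_x\|\le\mu_x(G_{xa}^c)+\tfrac65\mu'_a(G_{xa}).$$

For fixed $a$, the sets $G_{xa}$ with $x\ne x(a)$ are disjoint subsets of $G_{x(a),a}^c$. So by (9) the last terms sum to at most $\frac65\cdot288\,\mathcal E$. The same holds for the $\mu'_a$ in no mutual pair. In total,

$$\sum_x\|\mu_x-\mu'_{\sigma(x)}\|\le\big(1+2\cdot\tfrac{11}5\cdot288\big)\mathcal E\le1300\,\mathcal E.\qquad∎$$

The last lemma is the heart of the argument. Well separated sets can cut a product distribution in two: for many fair coins, take the outcomes with at least three more heads than tails, and those with at least three more tails than heads. This becomes impossible when the sets are singled out by product functions.

**Lemma 13.** Let $P$ be a product distribution on a finite product set. Let the sets $G_a$ be at pairwise distance at least two, with union $G$. Suppose that for each $a$ there is a product function $F_a$ with $|F_a-\mathbf 1_{G_a}|<1/5$ on $G$. If $\eta=P(G^c)\le1/48$, then $P(G_a^c)\le2\eta$ for some $a$.

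*Proof.* We first show that, for every product distribution $Q$ and every $a$,

$$Q(G_a^c)\le\tfrac1{16}\quad\Longrightarrow\quad Q(G_a^c)\le2Q(G^c).\tag{10}$$

Put $\theta=Q(G_a^c)$ and $F_a=\prod_jf_j$. The hypothesis consists of finitely many strict inequalities, so we may perturb the $f_j$ to be positive.

Draw $Y$ and $Z$ independently from $Q$. The variables $\xi_j=\ln f_j(Z_j)-\ln f_j(Y_j)$ are independent and symmetric. Let $\Sigma_k=\xi_1+\dots+\xi_k$, let $\Sigma=\Sigma_K$, and let $t=\ln(3/2)$.

If $Y,Z\in G_a$, then $|\Sigma|<t$. Hence $\mathbb P(|\Sigma|>t)\le2\theta$, and by symmetry $\mathbb P(\Sigma>t)\le\theta$. Lévy's inequalities for independent symmetric variables give

$$\mathbb P(\max_k\Sigma_k>t)\le2\theta,\qquad\mathbb P(\Sigma-\Sigma_k>t)\le2\theta,\qquad\mathbb P(\max_j|\xi_j|>t)\le4\theta .$$

The last bound, with independence and symmetry, implies

$$\sum_j\mathbb P(\xi_j>t)\le-\tfrac12\ln(1-4\theta)\le\tfrac83\theta .$$

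Now consider the event that $Y\in G\setminus G_a$ and $Z\in G_a$. On it, $\Sigma>\ln4>3t$. There are two possibilities.

- No $\xi_j$ exceeds $t$. At the first $k$ with $\Sigma_k>t$ we then have $\Sigma_k\le2t$, and so $\Sigma-\Sigma_k>t$. By independence, this has probability at most $4\theta^2$.
- Some $\xi_j$ exceeds $t$. Since $Y\in G\setminus G_a$, no change of coordinate $j$ moves $Y$ into $G_a$. The latter event has probability at most $\theta$. It depends only on the other coordinates of $Y$, so it is independent of $\xi_j$. Summing over $j$ gives probability at most $\frac83\theta^2$.

Thus $(1-\theta)\,Q(G\setminus G_a)\le\frac{20}3\theta^2$, and therefore $Q(G\setminus G_a)\le8\theta^2\le\theta/2$. Since $\theta=Q(G^c)+Q(G\setminus G_a)$, this proves (10).

Next, choose $y_1,\dots,y_K$ one at a time. Let $Q_k$ be $P$ with its first $k$ coordinates frozen to $y_1,\dots,y_k$. By averaging, we can choose each $y_k$ so that $Q_k(G^c)\le\eta$. Then $Q_K$ is a point mass in $G$, say in $G_a$.

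We show by backward induction that $Q_k(G_a^c)\le2\eta$. This is clear for $k=K$. Samples of $Q_k$ and $Q_{k-1}$ can be coupled to differ only in coordinate $k$. If the first lies in $G_a$ and the second in $G$, then the second lies in $G_a$, by the distance condition. Hence

$$Q_{k-1}(G_a^c)\le Q_k(G_a^c)+Q_{k-1}(G^c)\le3\eta\le\tfrac1{16},$$

and (10) improves this bound to $2\eta$. The case $k=0$ is the claim. ∎

## VII. Conclusions

If the copies would let an informed observer correct one error reliably, then not knowing the noise costs nothing asymptotically. The constants in this statement are absolute, and the rate is optimal up to a logarithm. For general channels the additional cost is at most proportional to the defect.

The result has limits. The value of $\delta_0$ is surely far from the best possible. Very noisy invertible channels have a large defect, so our condition complements the one in [1] rather than containing it. The benchmark, as in [1], decodes pixel by pixel. Algorithm 1 is an exhaustive search, and we do not know whether an efficient algorithm can achieve (2).

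## Appendix A: Additional proofs

*Proof of Lemma 7.* All $P_x$ have the same support, and we restrict attention to it. For a distribution $r$ on $\mathcal X$, put

$$T_x(r)=\{y:\ r(x)P_x(y)>\Lambda^2\max_{z\ne x}r(z)P_z(y)\}.$$

Changing one coordinate changes $P_x/P_z$ by a factor at most $\Lambda^2$. These sets are therefore at pairwise distance at least three.

Let $b=\sum_xr(x)P_x-\max_xr(x)P_x$. Then $b(\mathcal Y)$ is the optimal error probability for the prior $r$, which is at most $\delta_0/(1+\Lambda^2)$. Pointwise,

$$\sum_xr(x)P_x\mathbf 1_{T_x(r)^c}\le(1+\Lambda^2)b .$$

Consequently the sets

$$O_x=\{r:\ r(x)>0,\ P_x(T_x(r)^c)\le\delta_0\}$$

cover the simplex. They are relatively open, because $T_x(r)$ cannot shrink under small changes of $r$. Shrink them to a closed cover.

The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets indexed by $\mathcal X$ have a common point if every $r$ lies in a set whose index belongs to the support of $r$. That is the case here. At a common point, the family $(T_x(r))$ protects every colour. ∎

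*Proof of Theorem 6.* Write the colours as pairs $(u,b)$ with $u\in\{1,\dots,L/2\}$ and $b=\pm1$. Put $J=Lm/2$, $\varepsilon=\frac13\sqrt{J/n}$ and $\beta=\delta_0/3$. Use the following copies.

- Noiseless binary copies, $3\lceil\log_2L\rceil$ in number, spell out $u$ three times.
- Three copies each show $b$, erased with probability $\beta$.
- A last copy outputs $(v,s)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $(1+\varepsilon bs\,\omega_{uv})/(2m)$, where the $\omega_{uv}$ are $J$ unknown signs.

The outputs without erasures form a family protecting all colours. For large $C'$ we have $2m\le M\le3m$.

Draw $\omega$ and $x^n$ uniformly. Since $d_{\rm MCA}$ is concave in $p$, its expectation is at most its value $\beta^3(1-\varepsilon)/2$ at the uniform distribution.

Let $I$ be the set of pixels with three erasures. Call $c_i=(u_i,v_i)$ the cell of pixel $i$; it is uniform over $J$ values. Let $n_c$ count the pixels of $I$ in cell $c$, and let $\hat b_i^\tau$ be the sign component of $\tau^{-1}(\hat x_i)$. Then

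$$n\,d(\hat x^n,x^n)\ge\tfrac12|I|-\tfrac12\max_\tau\sum_{i\in I}b_i\hat b_i^\tau .$$

Given $\omega$ and $\mathbf y$, the $b_i$ with $i\in I$ are independent, with means $\varepsilon s_i\omega_{c_i}$. Given $\mathbf y$, the $\omega_c$ are independent; call their means $\bar\omega_c$. Apply Hoeffding's bound for the maximum of $L!$ centred sums, first to the $b_i$ and then to the $\omega_c$. Using $\mathbb E\sum_cn_c^2\le2n^2/J$, we get

$$\mathbb E\max_\tau\sum_{i\in I}b_i\hat b_i^\tau\le\sqrt{2n\ln L!}+2\varepsilon n\sqrt{\frac{\ln L!}{J}}+\varepsilon\,\mathbb E\sum_cn_c|\bar\omega_c| .$$

Only pixels of cell $c$ outside $I$ carry information about $\omega_c$, and each contributes relative entropy at most $3\varepsilon^2$. Given that a particular pixel of $I$ lies in $c$, their expected number is at most $n/J$. Pinsker's and Jensen's inequalities therefore bound the conditional expectation of $|\bar\omega_c|$ by $\sqrt{3\varepsilon^2n/(2J)}\le1/2$. So $\mathbb E\sum_cn_c|\bar\omega_c|\le\beta^3n/2$.

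Altogether,

$$\mathbb E\big[d(\hat x^n,x^n)-d_{\rm MCA}(S)\big]\ge\frac{\beta^3}{12}\sqrt{\frac Jn}-2\sqrt{\frac{L\ln L}{n}} .$$

For large $C'$ this is at least $c\sqrt{LM/n}$. Some fixed $\omega$ and $x^n$ attain at least the average. ∎
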